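# Exact Bounds for a Group Membership Algorithm under Continuing Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouajjani and Merceron proved that the membership algorithm of the TTP protocol returns to a single clique two rounds after the last of any number of faults. We determine what the algorithm guarantees when faults do not stop. We keep their model, in which the stations share a slot schedule and unequal membership vectors are always detected, and we also allow crashes. With $N\ge 3$ stations and at most $f$ further faults, the stations that remain active agree on the acceptance of a given frame within $\min(f+2,\lfloor (N+5)/4\rfloor)$ rounds. If the local states are initially arbitrary, the bound is $\min(f+2,\lceil N/4\rceil+1)$. Both bounds are optimal for all $N$ and $f$. More generally, for arbitrary initial states and all $q,r\ge2$, we find the least numbers of stations and of faults with which $q$ rival groups can keep sending for $r$ rounds. Finally, we give a single one-counter automaton on which the two-round property can be verified for any number of stations and of earlier faults.

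**Keywords:** fault-tolerant protocols, group membership, clique avoidance, self-stabilization, counter automata

## 1 Introduction

Recovery proofs for fault-tolerant algorithms usually assume a quiet period: faults occur, they stop, and the algorithm repairs the damage. Such a proof gives no bound on the age of an inconsistency while faults keep arriving. For a real-time system this age matters, since the components go on acting on inconsistent data.

We study this question for the group membership algorithm of TTP/C, a bus protocol for cars and aircraft. Its $N$ stations broadcast frames in a fixed cyclic order. Each station records in a membership vector which frames it has accepted, and it rejects frames sent with a different vector. A station that has not accepted a majority of the frames of the last round stops sending. A frame that reaches only some of its receivers therefore splits the stations into rival groups, and the majority rule is meant to eliminate all groups but one.

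The main theorem of Bouajjani and Merceron (2006, Theorem 4 and Corollary 5) states that this happens after any sequence of $k$ faults, provided that the last fault is followed by two fault-free rounds. We remove that proviso. We retain their two standing assumptions: the slot schedule is common to all stations, and the checksum always distinguishes unequal vectors.

While faults continue, a single clique cannot be expected at any fixed time, because a new split may just have occurred. The quantity to bound is the lifetime of each split. To follow a split through later ones, we organize the frames into trees, which we call *lineages*.

Our first result is an exact description of how long rival lineages can coexist. For $q\ge2$ define
$$g_j=1\quad(j\le0),\qquad g_j=1+g_{j-1}+\dots+g_{j-q+1}\quad(j\ge1),$$
and for $r\ge2$ put
$$\nu(q,r)=2g_{q(r-1)}-1,\qquad \phi(q,r)=(q-1)\left\lfloor \frac r2\right\rfloor+\left\lfloor\frac{r-1}2\right\rfloor .$$
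When the initial local states are arbitrary, there is a run with $N$ stations and at most $f$ further faults in which $q$ lineages send in round $r$ if and only if $N\ge\nu(q,r)$ and $f\ge\phi(q,r)$ (Theorems 7 and 12). Two lineages can thus last about $N/4$ rounds, but three can last only $\Theta(\log N)$ rounds.

Our second result concerns runs that start from a state of agreement, as those of Bouajjani and Merceron do. A disagreement about any frame is over after
$$\min\bigl(f+2,\ \lfloor (N+5)/4\rfloor\bigr)$$
rounds, where $f$ bounds the number of further faults during those rounds. This is optimal (Corollary 9 and Theorem 13). The case $f=0$ gives their theorem, which we also obtain from arbitrary initial states.

Our third result concerns verification. Their abstraction for $k$ faults needs $k^2+6k+2$ counters in each of $k!$ scenarios, and they ask for a method that treats $N$ and $k$ together. For the two-round property, one automaton with one counter suffices (Theorem 15).

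Section 2 fixes the model. Section 3 proves the bounds, and Section 4 constructs runs that attain them. Section 5 presents the automaton. Section 6 discusses related work and open questions.

## 2 Description of the Protocol

There are $N\ge3$ stations, numbered from $0$ to $N-1$. Slot $t$ is owned by station $t\bmod N$. Slot $0$ is the slot at which we begin to observe the system, and *round* $r$ consists of the slots in $[(r-1)N,rN)$. In each slot the owner either broadcasts a frame or is silent.

### 2.1 Local Information

A station is *active*, *integrating* or *inactive*. Active and integrating stations *listen*. A listening station has a membership vector, with one bit per station, and two counters $\mathit{CAcc}$ and $\mathit{CFail}$.

In a silent slot, every listening station clears the bit of the owner and leaves its counters unchanged. When a frame is sent, every other listening station sets the sender's bit to 1 and compares its vector with the sender's.

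- If the vectors are equal and no fault makes the station miss the frame, it *accepts* the frame and increments $\mathit{CAcc}$.
- Otherwise it *rejects* the frame, clears the sender's bit and increments $\mathit{CFail}$.

TTP compares vectors through a checksum. Like Bouajjani and Merceron, we assume that the comparison is exact.

### 2.2 Clique Avoidance and Re-integration

At the start of its slot, an active station takes the *test* $\mathit{CAcc}>\mathit{CFail}$. If it fails, it becomes inactive. If it passes, it sets its own bit to 1, sends a frame, and resets its counters to $\mathit{CAcc}=1$ and $\mathit{CFail}=0$. A sender is regarded as accepting its own frame.

Between two slots, an inactive station may become integrating by copying the vector of an active station. (Our proofs allow it to start from any vector.) In its next slot it is silent and resets both counters to 0. One round later it takes the test, and then either sends and becomes active, or becomes inactive again.

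### 2.3 Implicit Acknowledgment

After sending, a station $p$ watches the following frames until it accepts one or its next slot comes. The checks `CheckIa` and `CheckIIa` of TTP are the comparison described above. A frame *denies* $p$ if this comparison would succeed with $p$'s own bit set to 0 (`CheckIb`). If one watched frame denies $p$ and a later one supports the denial (`CheckIIb`), then $p$ becomes inactive. We say that $p$ *withdraws*. We use only the following property.

**(A)** A station that withdraws after sending a frame has, since that frame, accepted no frame and rejected at least two, one of which denied it.

### 2.4 Faults and Initial Configurations

A *fault* is a disturbance or a crash.

- A frame is *disturbed* if a nonempty set of receivers miss it. This is the asymmetric fault of Bouajjani and Merceron. It counts as one fault whatever the set of receivers.
- A *crash* makes one listening station inactive between two slots.

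We *charge* a disturbance to the disturbed frame, and a crash to the last frame sent by the crashed station, if there is one. A *further fault* is a fault occurring after slot 0.

A configuration is *coherent* if no station is integrating and the active stations have been sending and accepting each other's frames, and no others, for a full round. It is *reachable* if it results from a coherent configuration by a finite run with any faults. In a run from a reachable configuration the tested counters cover a single round, so $\mathit{CAcc}+\mathit{CFail}\le N$ at every test.

Unless we say otherwise, the configuration before slot 0 is *arbitrary*. Each station may have any status, vector and counters, and may be at any stage of acknowledgment or re-integration.

## 3 Proving Clique Avoidance under Continuing Faults

### 3.1 Introductory Example

Eleven stations start in a coherent configuration, and the frame of $a_1$ is missed by $b_1,\dots,b_5$. In round 2, the frame of $a_3$ is missed by $a_2$ and $a_4$, and the frame of $b_3$ is missed by $b_2$ and $b_4$. The table shows the frames of the two resulting groups. A star marks a disturbed frame.

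| round | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $c$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | A\* | A | A | A | A | B | B | B | B | B | A |
| 2 | A | A | A\* | – | – | B | B | B\* | – | – | A |
| 3 | A | – | – | – | – | B | – | – | – | – | A |
| 4 | A | – | – | – | – | – | – | – | – | – | A |

After round 1, group A leads by 6 to 5. In round 2, station $a_4$ leaves because it has missed a frame, and $a_5$ then sees a tie and leaves too. Group B now leads and can send. It loses two stations in the same way, which returns the lead to A. Round 3 needs no new fault, because $a_2$ and $b_2$ have already missed a frame. Two further faults have kept $a_1$ and $b_1$ in disagreement for more than three rounds.

### 3.2 Lineages

The proof follows this example. We first show that the lead cannot pass from one lineage to another without a recent fault. We then show that $q$ surviving lineages must exchange the lead at least $q$ times per round. Each exchange costs stations, and counting these costs gives the theorem.

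We identify a frame with its slot and consider only slots $t\ge0$. The *window* $W_t$ is the set of frames in $[t-N,t)$. Two facts follow directly from Section 2.2.

**(F1)** The sender of a frame $t$ listens in every slot from $\max(0,t-N)$ to $t$.

**(F2)** A station taking the test in a slot $t\ge N$ has been listening since slot $t-N$, where it reset its counters. It passes if and only if it has accepted more than half of $W_t$.

The *parent* of a frame $t$ is the last frame of $W_t$ accepted by the sender of $t$. A frame without a parent is a *root*. By (F2), all roots lie in round 1. A *lineage* consists of a root and all its descendants. It is *present* in a round if it has a frame in that round. A parent is at most $N$ slots before its child, so a lineage absent from one round is absent from all later ones.

**Lemma 1.** *Let $x<v\le x+N$ be frames. Suppose that a station $p$ listens from $x$ to $v$, accepts $x$, and accepts no frame in $(x,v)$.*

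1. *If $p$ accepts $v$, then $x$ is the parent of $v$.*
2. *If $x$ is the parent of $v$ and $p$ does not miss $v$, then $p$ accepts $v$.*

*Proof.* Both claims are immediate if $p$ sends $v$. Otherwise let $p'$ be the sender of $v$. By (F1), it also listens from $x$ to $v$.

For (1), the vectors of $p$ and $p'$ match in slot $v$. Hence $p'$ accepted no frame in $(x,v)$, and it accepted $x$ if $x>v-N$. If $x=v-N$, then $p'$ sent $x$. In both cases $x$ is the parent of $v$.

For (2), both stations accepted $x$, so their vectors were equal after slot $x$. Neither accepted a frame in $(x,v)$, so both cleared the same bits. Their vectors therefore match in slot $v$. ∎

Let $V$ be the set of frames of $W_t$ accepted by the sender of $t$. By Lemma 1(1), each element of $V\cup\{t\}$ is the parent of the next. Thus $V$ lies in the lineage of $t$, and (F2) gives:

**(M)** The lineage of a frame $t\ge N$ contains more than half of $W_t$.

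Similarly, a station that stays active accepts its own frame every $N$ slots, so all the frames it accepts belong to one lineage.

**Lemma 2.**

1. *If two frames $u<v$ have the same parent, then $u$ is disturbed.*
2. *If the sender of a frame $u$ withdraws before its next slot, then $u$ is a root or some later frame has the same parent as $u$.*

*Proof.* For (1), the sender of $v$ accepted the common parent and no other frame before $v$ after it. In particular it rejected $u$. By Lemma 1(2), it missed $u$.

For (2), let $p$ be the sender of $u$, and suppose that $u$ has a parent $x$. By (A), some frame $v\in(u,u+N)$ denies $p$, and $p$ accepted nothing in $(u,v)$. Let $p'$ be the sender of $v$. Both stations listen in all nonnegative slots of $(v-N,v)$. Since $v$ denies $p$, station $p'$ accepted in this interval exactly the frames that $p$ accepted, except $u$.

If $x>v-N$, it follows that $x$ is the parent of $v$. If $x\le v-N$, then $v\ge N$ and $p'$ accepted no frame in $(v-N,v)$. It has then accepted at most one frame of $W_v$ and rejected $u$, which contradicts (F2). ∎

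**Lemma 3.** *As long as no further fault occurs, every lineage is a path. Moreover, the sender of a non-root frame stays active until its next slot, and in the meantime accepts exactly the frames of its own lineage.*

*Proof.* Only frame 0 can be disturbed, and it is a root. By Lemma 2, no two frames have the same parent, and the sender of a non-root frame does not withdraw. The last claim follows from Lemma 1 by induction on the frames. ∎

A frame $e\ge N$ is a *handover* if the next frame belongs to another lineage. The following proposition is the central step.

**Proposition 4.** *Let $e$ be a handover in a lineage $L$, and let $s$ be the next frame.*

1. *The lineage $L$ has a frame in $(e-N,\,s-N)$.*
2. *Some fault occurring before slot $s$ is charged to a frame of $L$ in $(e-N,\,e]$.*

*Proof.* Let $V$ and $O$ be the sets of frames of $W_e$ that the sender of $e$ accepted and rejected, respectively. Let $Y$ be $V\cup\{e\}$ without its least element, and let $u=\min Y$. Then
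$$Y\subseteq L\cap(e-N,e],\qquad |Y|=|V|>|O|,$$
and $u$ is not a root.

Every frame of $W_s$ outside $L$ belongs to $O$. If $u\ge s-N$, then $Y\subseteq W_s$. The lineage of $s$ then has fewer frames in $W_s$ than $L$ has, contrary to (M). Hence $u<s-N$, which proves (1).

Suppose that (2) fails, and let $p$ be the sender of $u$. No frame of $L\cap[u,e]$ is disturbed. Before slot $u+N$, station $p$ does not crash, and by Lemma 2 it does not withdraw. So it takes the test in slot $u+N$.

We show by induction that the frames accepted by $p$ in $[u,e]$ are exactly those of $Y$. Let $v\in(u,e]$ be a frame, and let $x$ be the last element of $Y$ before $v$. By induction, $x$ is the last frame accepted by $p$ before $v$.

- If $v\in Y$, then $x$ is the parent of $v$, and $p$ accepts $v$ by Lemma 1(2).
- If $v\notin Y$ and $p$ accepts $v$, then $x$ is the parent of $v$ by Lemma 1(1), so $v\in L$. The element of $Y$ following $x$ is a later frame with the same parent. By Lemma 2(1), $v$ is disturbed, which is impossible.

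Since $e<u+N<s$, the slots in $(e,u+N]$ are silent. Therefore $Y\subseteq W_{u+N}\subseteq Y\cup O$. As $|Y|>|O|$, station $p$ passes the test and sends in slot $u+N$, a contradiction. ∎

### 3.3 Counting Stations and Faults

Cut the sequence of frames sent from slot $N$ onward into *blocks*, which are maximal sequences of consecutive frames of one lineage. If a block of the lineage $L$ has first frame $s$, its *weight* is $|L\cap W_s|$. The next lemma shows that re-integration cannot make up for the losses caused by handovers.

**Lemma 5.** *The weights of successive blocks strictly decrease. Moreover, let $s<s'$ be the first frames of two blocks of different lineages, and let $s'\in L'$. Then*
$$|L'\cap W_{s'}|\le|L'\cap W_s|,$$
*and in case of equality the two sets are equal.*

*Proof.* If $s'$ is the first frame of $L'$ after $s$, then $L'\cap W_{s'}\subseteq L'\cap W_s$. Applying this to two successive blocks, and using (M) at $s$, shows that the weights strictly decrease. If $s'$ is not the first frame of $L'$ after $s$, its block is strictly lighter than the block of that first frame, so the inequality is strict. ∎

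We now trace $q$ surviving lineages backward in time. Larger indices denote earlier frames.

**Proposition 6.** *Let $q,r\ge2$ and $K=q(r-1)$. Suppose that $q$ lineages are present in round $r$. They can be named $L_j$, with $j$ taken modulo $q$, so that there are frames $z_1>z_2>\dots>z_{K+q}$ with the following properties.*

1. *Each $z_j$ belongs to $L_j$. The frames $z_1,\dots,z_q$ lie in round $r$, and $z_K\ge N$.*
2. *For $2\le j\le K$ there is a handover $e_j\in L_j$ such that*
$$z_j\le e_j<z_{j-1}\qquad\text{and}\qquad e_j-N<z_{j+q}<z_{j-1}-N. \tag{1}$$

*Proof.* Let $z_1>\dots>z_q$ be the first frames of the $q$ lineages in round $r$, and name the lineages accordingly. Let $z_{q+1}$ be the parent of $z_1$. It precedes round $r$, so $z_1-N\le z_{q+1}<z_q$.

Let $2\le j\le K$. Suppose that $z_1>\dots>z_{j+q-1}$ have been chosen, with $z_{i+q}\ge z_i-N$ for all $i<j$. Then
$$z_j\ge(r-\lceil j/q\rceil)N\ge N.$$
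Let $s$ be the first frame after $z_j$ that is not in $L_j$, so that $s\le z_{j-1}$. The frame $e_j$ preceding $s$ is a handover in $L_j$. Proposition 4(1) gives a frame $z_{j+q}\in L_j$ satisfying (1). Finally,
$$z_j-N<z_{j+q}<z_{j-1}-N\le z_{j+q-1},$$
so the induction continues. ∎

**Theorem 7.** *Let $q,r\ge2$. Suppose that $q$ lineages are present in round $r$ of a run from an arbitrary configuration. Then $N\ge\nu(q,r)$, and at least $\phi(q,r)$ further faults occur in the first $r$ rounds.*

*Proof.* We use the notation of Proposition 6.

*Stations.* For $1\le j\le K$, let $s_j$ be the first frame and $w_j$ the weight of the block containing $z_j$. We prove by induction on $j$ that
$$|L_{j-i}\cap W_{s_j}|\ge g_{j-i}\quad(1\le i<q),\qquad w_j\ge g_j. \tag{2}$$
If $j-i\ge1$, then Lemma 5 and the induction hypothesis give
$$|L_{j-i}\cap W_{s_j}|\ge w_{j-i}\ge g_{j-i}.$$
If $j-i\le0$, then $j<j-i+q\le q$. So $z_{j-i+q}$ is a frame of $L_{j-i}$ in round $r$ that precedes $z_j$, and hence precedes $s_j$. It lies in $W_{s_j}$, which suffices because $g_{j-i}=1$. Now (M) gives
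$$w_j\ge1+g_{j-1}+\dots+g_{j-q+1}=g_j.$$
This proves (2). Adding the inequalities (2) for $j=K$, we obtain $N\ge|W_{s_K}|\ge 2g_K-1$.

*Faults.* For $2\le j\le K$, Proposition 4(2) gives a frame $v_j\in L_j\cap(e_j-N,e_j]$ charged with a fault. This fault occurs after slot 0, because $v_j\ge1$, and before slot $z_{j-1}<rN$.

If $j\ge2$ and $j+2q\le K$, then (1) at the indices $j+2q$ and $j+q-1$ gives
$$v_{j+2q}\le e_{j+2q}<z_{j+2q-1}<z_{j+q-2}-N\le z_j-N<v_j .$$
Consider the indices $j\in[2,K]$ congruent modulo $2q$ to one of $2,3,\dots,q+1$. Different residues give different lineages, and within one residue the frames $v_j$ strictly decrease. So all these frames are distinct.

Each of the residues $2,\dots,q$ occurs $\lfloor r/2\rfloor$ times, and the residue $q+1$ occurs $\lfloor(r-1)/2\rfloor$ times. A fault is charged to at most one frame, so there are at least $\phi(q,r)$ faults. ∎

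For two lineages, $g_j=j+1$ when $j\ge0$, and the theorem requires $4r-3$ stations and $r-1$ faults. For three, $g_j=2F_{j+2}-1$ when $j\ge-1$, where $F_1=F_2=1$ begin the Fibonacci sequence. Hence $\nu(3,r)=4F_{3r-1}-3$. The first pairs $(\nu,\phi)$ are as follows.

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| $q=2$ | (5, 1) | (9, 2) | (13, 3) |
| $q=3$ | (17, 2) | (81, 3) | (353, 5) |
| $q=4$ | (49, 3) | (577, 4) | (6625, 7) |

From a reachable configuration, two lineages need two more stations.

**Proposition 8.** *If the initial configuration is reachable and two lineages are present in round $r\ge2$, then $N\ge4r-1$.*

*Proof.* Keep the preceding notation, with $q=2$ and $K=2r-2$. Suppose that $N\le2K+2$. Write $A=L_2$, $B=L_1$ and $c_j=|L_{j-1}\cap W_{s_j}|$. By (2), (M) and Lemma 5,
$$1\le c_1<w_1\le c_2<w_2\le\dots\le c_K<w_K,\qquad c_K+w_K\le2K+2 .$$
This forces $c_j=j$ for all $j$, and $w_j=c_{j+1}$ for $j<K$. The equality case of Lemma 5 gives
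$$L_j\cap W_{s_j}=L_j\cap W_{s_{j+1}}\qquad(1\le j<K). \tag{3}$$

We claim that, for $1\le i\le r-1$, every frame of $A\cap W_{s_{2i-1}}$ is at least $(r-i)N$. For $i=1$ this set is $\{z_2\}$, and the claim holds. Assume it for some $i<r-1$. By (3) with $j=2i-1$, the window $W_{s_{2i-1}}$ contains a frame earlier than $s_{2i}$. It therefore contains $s_{2i}\in A$, and so $s_{2i}\ge(r-i)N$. By (3) with $j=2i$, we have $A\cap W_{s_{2i+1}}\subseteq W_{s_{2i}}$, which proves the claim for $i+1$. Taking $i=r-1$, we see that $A\cap W_{s_{K-1}}$ contains no frame of round 1.

No block precedes that of $s_K$. Otherwise, by Lemma 5 and (M), the window at the start of the preceding block would contain at least $2w_K+1\ge2K+3$ frames. Hence $W_{s_K}$ lies in round 1.

Choose $y\in B\cap W_{s_K}$. By (3), $y\in W_{s_{K-1}}$. A frame of $A\cap W_{s_K}$ later than $y$ would also belong to $W_{s_{K-1}}$, which we have excluded. Thus at least $w_K\ge N/2$ frames of $A$ precede $y$ in round 1, and the sender of $y$ rejected all of them. Its counters satisfy $\mathit{CAcc}+\mathit{CFail}\le N$, so it fails the test, a contradiction. ∎

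### 3.4 Bounding the Time to Agreement

**Corollary 9.** *Let $f\ge0$, and put*
$$R=\begin{cases}\min\bigl(f+2,\ \lfloor (N+5)/4\rfloor\bigr)&\text{for a reachable initial configuration,}\\[2pt] \min\bigl(f+2,\ \lceil N/4\rceil+1\bigr)&\text{for an arbitrary one.}\end{cases}$$
*Suppose that at most $f$ further faults occur in the first $R$ rounds. Then at most one lineage is present in round $R$. All stations that are active throughout these rounds have the same first accepted frame. In particular, a frame sent in slot 0 is accepted by all of them or by none.*

*Proof.* We have $R\ge2$. Two lineages in round $R$ would require $f\ge R-1$ and $N\ge4R-3$, or $N\ge4R-1$ in the reachable case. This contradicts the choice of $R$.

Let $p$ be active throughout, and let $v$ be the first frame it accepts. Then $v<N$. The sender of $v$ has the same vector as $p$ in slot $v$, so it accepted nothing in $[0,v)$ either. Hence $v$ is a root. The frame sent by $p$ in round $R$ descends from $v$, so $v$ does not depend on $p$. ∎

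Any slot of a run can be taken as slot 0, so the corollary applies to every frame. The second term of each minimum holds however many faults and re-integrations occur.

For $f=0$ we obtain the theorem of Bouajjani and Merceron, now without any assumption on the earlier history.

**Corollary 10.** *Suppose that no further fault occurs in the first two rounds of a run from an arbitrary configuration. At the end of round 2, the vector of every active station is exactly the set of active stations.*

*Proof.* By Corollary 9, the frames of round 2 belong to one lineage. By Lemma 3, their senders are exactly the stations active at the end of the round, and all of them accept the last of these frames. Their vectors are therefore equal. Each has its own bit set, and the bit of every other station was cleared in that station's silent slot. ∎

A constant bound also holds for an endless sequence of disturbances, provided that they are one round apart.

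**Corollary 11.** *In a run from an arbitrary configuration, suppose that there are no crashes and that any two disturbed frames are at least $N$ slots apart. Then the conclusions of Corollary 9 hold with $R=3$.*

*Proof.* Suppose that two lineages are present in round 3. Take the frames $v_2,v_3,v_4$ from the proof of Theorem 7. They are all disturbed. For $j=2,3$ we have $v_{j+1}\ne v_j$ and $v_{j+1}<e_j<v_j+N$, so the spacing forces $v_{j+1}\le v_j-N$. Hence $v_4\le e_2-2N$. But (1) gives $v_4>z_4-N>e_2-2N$, a contradiction. Agreement follows as in Corollary 9. ∎

## 4 Proving Optimality

The runs in this section use neither crashes nor re-integration.

### 4.1 Arbitrary Initial Configurations

**Theorem 12.** *Let $q,r\ge2$ and $N\ge\nu(q,r)$. Some run, from a suitable initial configuration, has exactly $\phi(q,r)$ further faults and $q$ lineages present in round $r$.*

*Proof.* Let $K=q(r-1)$. Form consecutive groups $G_1,\dots,G_q$ of sizes $g_K,g_{K-1},\dots,g_{K-q+1}$. Each size is at least 2, and their sum is $\nu(q,r)$. The other stations are inactive. Each station of $G_i$ starts active, with vector $G_i$, with $\mathit{CAcc}=N$ and $\mathit{CFail}=0$, and with no acknowledgment pending.

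In round 1 all these stations send, and each accepts exactly the frames of its own group. Each group thus founds a lineage.

A *turn* is the passage of the schedule through one group. Number the turns of rounds $2,\dots,r$ downward as $K,K-1,\dots,1$. We arrange that in each turn $j\ge2$ the first $g_{j-q}$ stations of the group send and the others leave. Call station number $g_{j-q}+1$ of that group the *victim* of turn $j$.

In every turn $j\ge2$ of an even round, disturb the frame of station number $g_{j-q}$. Let it be missed by the victim of turn $j$ and, if $j-q\ge2$, by the victim of turn $j-q$. The second victim has already sent in turn $j$, because $g_{j-2q}+1<g_{j-q}$. Thus every victim misses a frame of its group between its last two tests.

We check the plan by induction on the slots. At the start of turn $j$, the window contains $g_j$ frames of the current group and
$$g_{j-1}+\dots+g_{j-q+1}=g_j-1$$
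other frames. The stations before the victim have missed nothing. By Lemma 1 they have accepted all frames of their group, so they send, and both counts stay unchanged. The victim has accepted at most $g_j-1$ of the $2g_j-1$ frames, so it leaves. The group has then lost its strict majority, and its remaining stations leave too.

No station sends after missing a frame, so every lineage remains a path. The sender of each root accepts the very next frame. By (A) and Lemma 2(2), no station withdraws. This completes the induction.

In turn 1 the first station of the group also sends. Hence all $q$ lineages are present in round $r$. The number of disturbances is $q\lfloor r/2\rfloor$, less one if $r$ is even, and this equals $\phi(q,r)$. ∎

### 4.2 Reachable Initial Configurations

**Theorem 13.** *Let $r\ge1$ and $N\ge4r-1$. There is a run from a coherent configuration, with a disturbed frame in slot 0 and $r-1$ further faults, in which two stations stay active for $r$ rounds and exactly one of them accepts frame 0. Its disturbed frames are at least $N-2r$ slots apart.*

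*Proof.* Let $n=2r-1$. Stations $a_1,\dots,a_n$ own the first $n$ slots of a round, and $b_1,\dots,b_n,c$ own the last $n+1$. The other stations are inactive. Frame 0 is missed by all the $b_i$.

In round 1, the $a_i$ have rejected nothing when they take the test. Each of $b_1,\dots,b_n,c$ has accepted $n+1$ of the last $2n+1$ frames. So all of them send. This gives a lineage $A$, formed by the $a_i$ and $c$, and a lineage $B$, formed by the $b_i$. By (A), nobody withdraws in round 1, which settles the case $r=1$.

For $r\ge2$, put $n_h=2(r-h)+1$. In each even round $h\le r$, let the frame of $a_{n_h}$ be missed by $a_{n_h+1}$. If $h<r$, let it be missed by $a_{n_h-1}$ as well, and let the frame of $b_{n_h}$ be missed by $b_{n_h-1}$ and $b_{n_h+1}$. This makes $\lfloor r/2\rfloor+\lfloor(r-1)/2\rfloor=r-1$ further faults.

Inductively, round $h\ge2$ starts with $n_h+3$ frames of $A$ and $n_h+2$ frames of $B$ in the window. Stations $a_1,\dots,a_{n_h}$ send. Station $a_{n_h+1}$ has missed a frame of $A$ since its previous slot and leaves. Station $a_{n_h+2}$ sees a tie and leaves. Now $B$ leads by one frame, so $b_1,\dots,b_{n_h}$ send. If $h<r$, the next two stations leave for the same two reasons, and $c$ sends. This gives the required window for round $h+1$.

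As in Theorem 12, both lineages remain paths and the sender of each root accepts the next frame, so nobody withdraws. Hence $a_1$ and $b_1$ stay active for $r$ rounds.

Two disturbed frames in the same round are $N-n-1=N-2r$ slots apart. All other pairs are at least $N$ slots apart. ∎

Both values of $R$ in Corollary 9 are therefore optimal for all $N\ge3$ and $f\ge0$. For the reachable case, take $r=R-1$ in Theorem 13. For the arbitrary case, take $q=2$ and $r=R-1$ in Theorem 12 and consider the first station of each group, or use Theorem 13 if $R=2$.

Theorem 13 also shows that the spacing in Corollary 11 cannot be lowered by much. With spacing $N-\delta$, where $2\le\delta\le N/2$, a disagreement can last $\lfloor\delta/2\rfloor$ rounds.

For more than two lineages, reachability costs at most about a factor of two in the number of stations.

**Proposition 14.** *If $N\ge2\nu(q,r)+2q$, the initial configuration in Theorem 12 can be chosen reachable.*

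*Proof.* Let $n=\nu(q,r)$, so that $n\ge2q$. Place $n+2q$ active *helpers* after the groups, and start from a coherent configuration. In the round before slot 0, let the frame of helper $2q+1$ be missed by the first $2q$ helpers. For each $i$, let the $i$-th of the last $q$ helper frames be missed by $G_i$.

At slot 0, the vectors of the groups differ from each other, and from those of all helpers, on the helpers' bits. So each frame sent by a group in round 1 is accepted by that group alone.

At its test in round 1, a group station has accepted at least $n+q$ frames and rejected at most $n+q-1$, so it sends. A helper has accepted at most $n$ frames and rejected the $n$ frames of the groups, so it leaves if it has not already withdrawn. Round 1 thus has the same frames and lineages as in Theorem 12, and the run continues as there. ∎

## 5 Automatic Verification: Any Number of Faults

We return to the two-round property. Take the slot of the last disturbance as slot 0. The $k$ faults then affect only the initial configuration and frame 0, so it suffices to abstract the runs that have no further fault.

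Fix a lineage $L$ with root $\rho$. Label a slot *own* if it carries a frame of $L$, *other* if it carries another frame, and *silent* otherwise. The automaton has one integer counter $D$, initially 0. Before slot $t$ it represents
$$D=|L\cap W_t|-|W_t\setminus L| .$$
The initial location $l_1$ stands for round 1. Location $l_2$ is entered at the end of that round, and $l_3$ is entered in slot $\rho+N$.

| transition | label | guard | change of $D$ |
|---|---|---|---|
| $l_1\to l_1$ | own, other, silent | none | $+1,\ -1,\ 0$ respectively |
| $l_1\to l_2$ | none | none | $0$ |
| $l_2\to l_2$ | own | $D>0$ | $+1$ |
| $l_2\to l_3$ | own | $D>0$ | $0$ |
| $l_2\to l_3$ | silent | none | $-1$ |
| $l_3\to l_3$ | own | $D>0$ | $0$ or $+1$ |
| $l_3\to l_3$ | silent | $D\le0$ | $-1$ |
| $l_2\to l_2$, $l_3\to l_3$ | other | $D<0$ | $0$ or $-1$ |
| $l_2\to l_2$, $l_3\to l_3$ | silent | none | $0$ or $+1$ |

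**Theorem 15.** *For every $N$, every initial configuration and every choice of $L$, this automaton simulates every run without further faults, including runs with re-integration. In the automaton, an own step taken after leaving $l_1$ is never followed by a step labelled other.*

*Proof.* The simulation is clear in round 1. For $t\ge N$, slot $t$ enters the window and slot $t-N$ leaves it. The guards for the labels own and other follow from (M). If both slots carry frames, then the sender of $t$ accepted $t-N$, so the two frames belong to one lineage and $D$ is unchanged. No frame of $L$ leaves the window before slot $\rho+N$, and $\rho$ leaves it in that slot.

These observations justify every row except the guard $D\le0$. That row applies when $t-N$ is a non-root frame of $L$ and slot $t$ is silent. By Lemma 3, the owner took the test after accepting exactly $L\cap W_t$. It failed, so $D\le0$.

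For the second statement, consider the predicate
$$(l_2\wedge D\ge2)\ \vee\ (l_3\wedge D\ge1).$$
Every own step from $l_2$ or $l_3$ establishes it. Every enabled transition preserves it, and it disables all steps labelled other. ∎

Choosing $L$ to be the lineage of the first frame of round 2 shows that only one lineage sends from then on. With one more control bit, the property in Theorem 15 is a control-state reachability question for a one-counter automaton. Such questions are a special case of pushdown reachability, which is decidable (Bouajjani, Esparza and Maler 1997). Here the displayed invariant answers the question directly.

As in the work of Bouajjani and Merceron, the abstraction itself is justified by hand. Ours is an over-approximation designed for this property, whereas theirs is meant to reproduce the emission of frames exactly.

## 6 Conclusion

With a common schedule and exact comparison of vectors, the TTP membership algorithm resolves every split in bounded time even if faults never stop. In the worst case, each further fault adds one round until the limit of about $N/4$ rounds is reached. Three rival lineages can coexist only for a logarithmic number of rounds.

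**Related Work:** The closest result is that of Bouajjani and Merceron (2006), who extended the one-fault analysis of Bauer and Paulitsch (2000) to any finite sequence of faults. The protocol model and the use of counter automata come from their paper. So does the observation that, without faults, a group which passes the test in the second round keeps its majority. Proposition 4 refines that observation by locating the fault responsible when the majority is lost.

Katz, Lincoln and Rushby (1997) and Pfeifer (2000) prove membership algorithms of this family correct under more restrictive fault models. Bardin, Finkel and Leroux (2004) verify a two-fault scenario automatically. Rushby (2002) proposed viewing clique avoidance as a self-stabilization mechanism, and Corollary 10 is a statement of that kind. Steiner, Paulitsch and Kopetz (2006) study recovery from transient upsets that may also destroy synchronization, which our model excludes.

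Viewing messages as competing branches of a tree is familiar from blockchain protocols (Nakamoto 2008). The form of Corollary 9 recalls the early-stopping bound $\min(f+2,t+1)$ for Byzantine agreement (Dolev, Reischuk and Strong 1990). We use no result from either setting.

**Future Work:** For $q\ge3$ and reachable configurations, we have shown only that the least number of stations lies between $\nu(q,r)$ and $2\nu(q,r)+2q$. The exact lifetime of a split as a function of the spacing between faults is also open. Finally, our proofs need the exact comparison of vectors, and we do not know what remains true when checksums can collide.
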